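# A short convergence proof for the Polak–Ribière–Polyak method with constant stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a smooth function be bounded below and have an $L$-Lipschitz gradient near its initial level set. Dai proved that the Polak–Ribière–Polyak method with any constant stepsize in $(0,1/(4L)]$ then drives the gradient to zero. We prove this theorem by one short induction, which covers the whole interval at once. The main observation is that the conjugate gradient parameter never exceeds $3/4$ in absolute value, so each gradient is controlled by two consecutive search directions. We also give a simple example showing that the interval cannot be enlarged, and we shorten Dai's proofs for the method of shortest residuals (stepsizes below $2/L$, assuming no breakdown).

**Keywords:** unconstrained optimization; nonconvex; conjugate gradient method; constant stepsize; method of shortest residuals; global convergence

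**AMS Classifications:** 65K05; 90C30

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a continuously differentiable, possibly nonconvex, function $f$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ denote the Euclidean norm. The aim of a global convergence analysis is to prove

$$\lim_{k\to\infty}\|g_k\|=0, \tag{2}$$

which makes all cluster points of the iterates stationary, or at least

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

The Polak–Ribière–Polyak (PRP) method [7,8] with stepsizes $\alpha_k>0$ is defined by

$$x_{k+1}=x_k+\alpha_kd_k, \tag{4}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{5}$$

$$\beta_{k+1}=\frac{g_{k+1}^{\rm T}y_k}{\|g_k\|^2}. \tag{6}$$

The iteration stops if it reaches a stationary point, so we suppose throughout that $g_k\ne0$ for all $k$.

Powell [9] showed that this method can fail on nonconvex functions even when the line searches are exact. Convergence was recovered by Gilbert and Nocedal [4] by truncating $\beta_k$ at zero, by Grippo and Lucidi [5] through a special line search, and by Sun and Zhang [11] through a stepsize formula depending on $g_k$ and $d_k$. Zhou [13] gave a short convergence proof for an approximate descent line search.

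For constant stepsizes $\alpha_k\equiv\eta$, under Assumption 2.1 below, Dai and Yuan [3] obtained (2) when $\eta<1/(4L)$. Dai [1] extended the result to $\eta=1/(4L)$ and showed that it fails for larger $\eta$. His is the only earlier proof for the full interval that we know. It bounds the search directions through an auxiliary quadratic recursion, and then estimates the ratio $\gamma_k=-g_k^{\rm T}d_k/\|g_k\|^2$ from below. At $\eta=1/(4L)$ this estimate degenerates, and a further argument with $\gamma_k+\gamma_{k+1}$ is needed.

Our proof needs neither the recursion nor a uniform lower bound involving $\gamma_k$. The inequality $\|d_k+g_k\|<\|g_k\|$ passes directly from one iteration to the next. It implies both that $d_k\to0$ and that $|\beta_k|\le3/4$. Hence $g_k=\beta_kd_{k-1}-d_k\to0$.

Section 2 contains this proof and the example for $\eta>1/(4L)$. Section 3, which is not needed for the main result, treats the two theorems of [1] on the method of shortest residuals. In Section 4 we identify what is borrowed from earlier work and extend the main result to variable stepsizes.

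## 2. Convergence of the PRP method for stepsizes up to $1/(4L)$

Our hypotheses on the function in (1) are those of [1].

**ASSUMPTION 2.1** *The function $f$ is bounded below. There are an open set $\mathcal N$ containing $\mathcal L=\{x: f(x)\le f(x_1)\}$ and a constant $L>0$ with*

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|,\quad x,z\in\mathcal N. \tag{7}$$

The only tool is the standard descent lemma. We include its proof because (7) is assumed only on $\mathcal N$.

**LEMMA 2.2** *Under Assumption 2.1, let $x\in\mathcal L$ and $s\in R^n$ satisfy $q:=\nabla f(x)^{\rm T}s+\frac L2\|s\|^2\le0$. Then $f(x+s)\le f(x)+q$.*

*Proof* Suppose that $0<t\le1$ and that $x+\tau s\in\mathcal N$ for $0\le\tau<t$. Integrating along the segment and using (7) gives

$$f(x+ts)-f(x)\le t\,\nabla f(x)^{\rm T}s+\tfrac L2t^2\|s\|^2\le tq\le0,$$

so $x+ts\in\mathcal L\subset\mathcal N$. The segment from $x$ to $x+s$ thus has no first point outside the open set $\mathcal N$. It therefore lies in $\mathcal N$, and we may take $t=1$. ∎

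Here is the main theorem.

**THEOREM 2.3** *Under Assumption 2.1, apply the PRP method (4)–(6) with $\alpha_k\equiv\eta\in(0,1/(4L)]$. Then $g_k^{\rm T}d_k<0$ for all $k$, and $\sum_k\|g_k\|^2<\infty$. In particular, (2) holds and every cluster point of $\{x_k\}$ is stationary.*

*Proof* We show by induction that

$$x_k\in\mathcal L\quad\text{and}\quad\|d_k+g_k\|<\|g_k\|. \tag{8}$$

This holds for $k=1$, as $d_1=-g_1$. Suppose that it holds for $k$. The triangle inequality and squaring give, respectively,

$$\|d_k\|<2\|g_k\|\quad\text{and}\quad g_k^{\rm T}d_k<-\tfrac12\|d_k\|^2. \tag{9}$$

Since $L\eta\le\frac14$, Lemma 2.2 with $s=\eta d_k$ yields

$$f(x_{k+1})\le f(x_k)-\tfrac38\eta\|d_k\|^2. \tag{10}$$

Thus $x_{k+1}\in\mathcal L$, and (7) gives $\|y_k\|\le\frac14\|d_k\|$. By (5), (6) and (9),

$$\|d_{k+1}+g_{k+1}\|=|\beta_{k+1}|\,\|d_k\|\le\frac{\|d_k\|^2}{4\|g_k\|^2}\,\|g_{k+1}\|<\|g_{k+1}\|. \tag{11}$$

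This completes the induction.

Now $\|y_k\|\le\frac14\|d_k\|\le\frac12\|g_k\|$, so $\|g_{k+1}\|\le\frac32\|g_k\|$, and (6) gives $|\beta_{k+1}|\le\frac32\cdot\frac12=\frac34$. Hence, by (5),

$$\|g_{k+1}\|\le\|d_{k+1}\|+\tfrac34\|d_k\|. \tag{12}$$

Because $f$ is bounded below, (10) shows that $\{\|d_k\|\}$ is square summable. By (12), so is $\{\|g_k\|\}$. ∎

Theorem 2.3 contains all the convergence assertions of [1, Theorems 2.5 and 2.6]. The latter theorem also records a property of $\gamma_k=-g_k^{\rm T}d_k/\|g_k\|^2$. We did not need it, but we recover it, by Dai's calculation, for completeness.

**COROLLARY 2.4** *Under the hypotheses of Theorem 2.3, $\max(\gamma_k,\gamma_{k+1})\ge2/3$ for all $k$.*

*Proof* By (11) and (9),

$$1-\gamma_{k+1}=\frac{g_{k+1}^{\rm T}(d_{k+1}+g_{k+1})}{\|g_{k+1}\|^2}\le\frac{\|d_k\|^2}{4\|g_k\|^2}\le\frac{\gamma_k}{2}.$$

So $\gamma_k$ and $\gamma_{k+1}$ cannot both be smaller than $2/3$. ∎

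We close the section by showing that no larger stepsize is admissible. As in [1], we first let the method run down a concave parabola. We then attach a convex parabola directly, without a transition piece. The resulting function is not twice differentiable, but Assumption 2.1 does not require this.

By scaling, take $L=1$ and $\eta>1/4$. Set $r_1=1$ and $r_{k+1}=1+\eta r_k^2$. Since $r_{k+1}-r_k\ge1-1/(4\eta)>0$, there is a $K$ with $r_K\ge8$. Put $a=\prod_{k<K}(1+\eta r_k)$, and let $f$ be the even function on $R$ with $f(0)=0$ and

$$f'(x)=|x-a|-a,\quad x\ge0.$$

Then $f$ is bounded below and $f'$ is $1$-Lipschitz. Write $\rho_k=-d_k/g_k$. For a step along which $f'$ has constant slope $\sigma$, formulae (4)–(6) become

$$g_{k+1}=(1-\sigma\eta\rho_k)g_k,\qquad\rho_{k+1}=1-\sigma\eta\rho_k^2. \tag{13}$$

Start at $x_1=1$. On $[0,a]$ we have $f'(x)=-x$, so induction gives $\rho_k=r_k$ and $x_k=\prod_{i<k}(1+\eta r_i)$ for $k\le K$. Thus $x_K=a$ and $d_K>0$. The next step has $\sigma=1$, and (13) gives $g_{K+1}=(\eta r_K-1)a>0$ and $\rho_{K+1}\le-8$.

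Whenever $x_k>a$, $g_k>0$ and $\rho_k\le-8$, we have $d_k>0$. Then (13) applies with $\sigma=1$ and gives $g_{k+1}\ge3g_k$ and $\rho_{k+1}\le-8$. Hence $d_k$ is uphill for every $k>K$, and $g_k\to+\infty$.

## 3. Convergence of FRSR and PRPSR for stepsizes below $2/L$

The method of shortest residuals (SR) goes back to Hestenes [6] and Pytlak [10]. We use the form studied in [1,2]. It consists of (4), $d_1=-g_1$ and, for $k\ge2$,

$$p_k=\beta_kd_{k-1},\qquad w_k=g_k+p_k,\qquad d_k=-g_k+\frac{g_k^{\rm T}w_k}{\|w_k\|^2}\,w_k. \tag{14}$$

The Fletcher–Reeves version (FRSR) has $\beta_k=1$. The PRP version (PRPSR) has $\beta_k=\|g_k\|^2/g_k^{\rm T}y_{k-1}$. As in [1], we assume that there is no breakdown: the denominators and the directions $d_k$ are all nonzero.

Geometrically, $d_k$ is the point nearest the origin on the line through $-g_k$ and $p_k$. It is also the orthogonal projection of each of these two vectors onto $w_k^\perp$. In particular, $g_k^{\rm T}d_k=-\|d_k\|^2$.

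**LEMMA 3.1** *Under Assumption 2.1, let the SR method run without breakdown with $\alpha_k\equiv\eta\in(0,2/L)$. Then*

$$\sum_k\|d_k\|^2<\infty,\qquad\|y_k\|\le2\|d_k\|,\qquad|(g_{k+1}+d_k)^{\rm T}d_k|\le2\|d_k\|^2. \tag{15}$$

*Proof* By induction, Lemma 2.2 gives $x_k\in\mathcal L$ and $f(x_{k+1})\le f(x_k)-\eta(1-L\eta/2)\|d_k\|^2$. The first assertion follows by summation, and the second from (7). The third follows from the second, since $(g_{k+1}+d_k)^{\rm T}d_k=y_k^{\rm T}d_k$. ∎

In the next proof a telescoping sum replaces the infinite product used in [1].

**THEOREM 3.2** *Under the hypotheses of Lemma 3.1, the FRSR method satisfies (3).*

*Proof* Here $w_{k+1}=g_{k+1}+d_k$, and $d_{k+1}$ is the projection of $d_k$ onto $w_{k+1}^\perp$. Suppose that (3) fails. Since $d_k\to0$, there is a $\delta>0$ with $\|w_{k+1}\|\ge\delta$ for all large $k$. For these $k$, Pythagoras' theorem and (15) give

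$$0\le\|d_k\|^2-\|d_{k+1}\|^2=\frac{(w_{k+1}^{\rm T}d_k)^2}{\|w_{k+1}\|^2}\le\frac4{\delta^2}\|d_k\|^4.$$

Sum over $k\ge m$, with $m$ large, and use $\|d_k\|\le\|d_m\|$ to obtain

$$\|d_m\|^2\le\frac4{\delta^2}\|d_m\|^2\sum_{k\ge m}\|d_k\|^2.$$

This is impossible for large $m$, because $d_m\ne0$ and the last sum tends to zero. ∎

The proof for PRPSR is a geometric form of the one in [1], with its case distinction removed.

**THEOREM 3.3** *Under the hypotheses of Lemma 3.1, the PRPSR method satisfies $\sum_k\|g_k\|^2<\infty$, and hence (2).*

*Proof* Let $k\ge2$. By (15), $\|g_k\|^2=|\beta_kg_k^{\rm T}y_{k-1}|\le2\|g_k\|\|p_k\|$, so $\|w_k\|\le3\|p_k\|$. Let $h_k$ be the length of the component of $g_k$ orthogonal to $d_{k-1}$. Computing in two ways the area of the triangle with vertices $0$, $-g_k$ and $p_k$, we find $h_k\|p_k\|=\|d_k\|\|w_k\|$. Thus $h_k\le3\|d_k\|$. By the last inequality in (15), the component of $g_k$ along $d_{k-1}$ has length at most $3\|d_{k-1}\|$. Therefore

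$$\|g_k\|^2\le9\left(\|d_k\|^2+\|d_{k-1}\|^2\right),$$

and the right-hand side is summable. ∎

## 4. Discussion

The one-step estimates in the proof of Theorem 2.3 have counterparts in [1]. Inequality (11) corresponds to relation (20) there, and the bound $\|g_{k+1}\|\le\frac32\|g_k\|$ is relation (53). Non-strict forms of (8) and of the second inequality in (9) appear as relations (27) and (29), where they are deduced from the auxiliary recursion.

The simplification has two sources. First, (8) is itself taken as the induction hypothesis, which removes the recursion. Second, (12) replaces the three separate convergence arguments in [1, Theorems 2.5 and 2.6]. Dai bounds a gradient by two consecutive directions for PRPSR, but not for PRP. Boundedness of the PRP parameter is part of Property (∗) of Gilbert and Nocedal [4], where the gradient norms are assumed to lie between two positive constants. Here it holds without that assumption.

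The argument also applies to variable stepsizes. Dai [1, Section 5] sketches a proof of the weak relation (3) for stepsizes at most $1/(4L)$ with divergent sum. We obtain (2), together with an explicit bound. The proof adds a multiple of the squared previous step to $f$, a device used for the heavy-ball method by Zavriev and Kostyuk [12].

**PROPOSITION 4.1** *Under Assumption 2.1, the PRP method with $0<\alpha_k\le1/(4L)$ satisfies*

$$\sum_{k\ge1}\alpha_k\|g_k\|^2\le2\left(f(x_1)-\inf f\right). \tag{16}$$

*If moreover $\sum_k\alpha_k=\infty$, then (2) holds.*

*Proof* The induction in Theorem 2.3 is valid with $\alpha_k$ in place of $\eta$. It gives $\|y_k\|\le2L\alpha_k\|g_k\|$, and so $|\beta_{k+1}|\le3L\alpha_k$. Put $E_k=\alpha_k\|d_k+g_k\|^2$. Then $E_1=0$ and

$$E_{k+1}\le9L^2\alpha_{k+1}\alpha_k^2\|d_k\|^2\le\tfrac34\alpha_k\|d_k\|^2.$$

By Lemma 2.2,

$$\begin{aligned}2\left(f(x_{k+1})-f(x_k)\right)&\le2\alpha_kg_k^{\rm T}d_k+\tfrac14\alpha_k\|d_k\|^2\\&=E_k-\tfrac34\alpha_k\|d_k\|^2-\alpha_k\|g_k\|^2\\&\le E_k-E_{k+1}-\alpha_k\|g_k\|^2.\end{aligned}$$

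Summation proves (16). If $\sum_k\alpha_k=\infty$, then (16) implies (3). Moreover,

$$\|g_{k+1}\|^2\le(1+2L\alpha_k)^2\|g_k\|^2\le(1+5L\alpha_k)\|g_k\|^2,$$

so that

$$\sup_{k\ge m}\|g_k\|^2\le\|g_m\|^2+5L\sum_{j\ge m}\alpha_j\|g_j\|^2.$$

Letting $m\to\infty$ along a subsequence on which $g_m\to0$ proves (2). ∎

In particular, the largest admissible constant stepsize $\eta=1/(4L)$ gives

$$\min_{k\le N}\|g_k\|^2\le\frac{8L\,(f(x_1)-\inf f)}{N}.$$

## References

[1] Y.H. Dai, *Convergence of conjugate gradient methods with constant stepsizes*, Optim. Methods Softw. 26(6) (2011), pp. 895–909.

[2] Y.H. Dai and Y. Yuan, *Global convergence of the method of shortest residuals*, Numer. Math. 83 (1999), pp. 581–598.

[3] Y.H. Dai and Y. Yuan, *Nonlinear Conjugate Gradient Methods*, Shanghai Science and Technology Publisher, 2000 (in Chinese).

[4] J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. 2(1) (1992), pp. 21–42.

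[5] L. Grippo and S. Lucidi, *A globally convergent version of the Polak–Ribière conjugate gradient method*, Math. Program. 78 (1997), pp. 375–391.

[6] M.R. Hestenes, *Conjugate Direction Methods in Optimization*, Springer, New York, 1980.

[7] E. Polak and G. Ribière, *Note sur la convergence de méthodes de directions conjuguées*, Rev. Française Informat. Recherche Opérationnelle 3(16) (1969), pp. 35–43.

[8] B.T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. Math. Phys. 9 (1969), pp. 94–112.

[9] M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, pp. 122–141.

[10] R. Pytlak, *On the convergence of conjugate gradient algorithms*, IMA J. Numer. Anal. 14 (1994), pp. 443–460.

[11] J. Sun and J. Zhang, *Global convergence of conjugate gradient methods without line search*, Ann. Oper. Res. 103 (2001), pp. 161–173.

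[12] S.K. Zavriev and F.V. Kostyuk, *Heavy-ball method in nonconvex optimization problems*, Comput. Math. Model. 4 (1993), pp. 336–341.

[13] W. Zhou, *A short note on the global convergence of the unmodified PRP method*, Optim. Lett. 7 (2013), pp. 1367–1372.
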